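# Path-divergence-kernel method for linear responses of densities under degenerate and vanishing noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a forward pathwise formula for the parameter-derivative of the marginal density of an SDE whose diffusion coefficient is a parameterized matrix of any rank. It improves Ni's divergence-kernel formula, which was derived formally for scalar noise bounded away from zero. The damping rate of that formula is replaced by the solution of a Riccati equation. Under a uniform Hörmander condition, the variance grows at most linearly in the time span $T$.

For a hyperbolic drift and elliptic noise of amplitude $\varepsilon$, the weight for the density has second moment $O(T+\varepsilon^{-2})$. In a linear example the divergence-kernel weight needs order $T\varepsilon^{-2}$, and no weight can go below order $\varepsilon^{-2}$. For smooth observables our bound is $O(1+T)$, uniformly down to zero noise.

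## 1. Introduction

### 1.1. Main results

This paper proves a linear response formula that uses the path-perturbation, divergence and kernel methods together, and bounds its variance for long times and small noise. On $\mathbb R^M$ or the torus $\mathbb T^M$, consider the Itô SDE
$$dx^\gamma_t=F^\gamma_t(x^\gamma_t)\,dt+\sigma^\gamma_t(x^\gamma_t)\,dB_t.\tag{1}$$
Here $\sigma$ is an $M\times d$ matrix of any rank, with columns $\sigma_j$ and entries $\sigma_j^k$. Let $h^\gamma_t$ be the density of $x_t^\gamma$, and let $\delta=\partial_\gamma|_{\gamma=0}$. An omitted $\gamma$ means $\gamma=0$. Assumption 1 of Section 2 is in force throughout.

Put $B^0_t=t$, $V_j=\sigma_j$ and $V_0=F-\frac12\nabla\sigma_j\sigma_j$, so that $dx=V_\mu\circ dB^\mu$. Repeated indices $j\in\{1,\dots,d\}$ and $\mu\in\{0,\dots,d\}$ are summed. Let $A_\mu=\nabla V_\mu$. For a matrix process $P$ with columns $P^k$, define the Stratonovich differentials
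$$dA=A_\mu\circ dB^\mu,\qquad d\Lambda=dA-P\,dt,\qquad d\Gamma^k=\nabla_{P^k}A_\mu\circ dB^\mu+\sigma_j^kA_j\,dt .$$
For a tensor $Z$, we write $d\Lambda\star Z$ for the sum, over the indices of $Z$, of $d\Lambda$ applied to that index.

**Theorem 1** (path-divergence-kernel formula). *Let the symmetric matrices $P,S^1,\dots,S^M$, the vectors $\xi,v$, the matrix $W$ with columns $W^k$, and the scalar $R$ solve the forward system*
$$\begin{aligned}
dP&=dA\,P+P\,dA^T+(\sigma\sigma^T-P^2)\,dt,\\
dS^k&=(d\Lambda\star S)^k+d\Gamma^kP+P\,(d\Gamma^k)^T+\nabla_{P^k}(\sigma\sigma^T)\,dt,\\
d\xi&=d\Lambda\,\xi+\sigma_j\circ dB^j-\textstyle\sum_k(d\Gamma^k-S^kdt)\,e_k,\\
dv&=d\Lambda\,v+\delta V_\mu\circ dB^\mu,\\
dW^k&=(d\Lambda\star W)^k+(d\Gamma^k-S^kdt)\,v+\nabla_{P^k}\delta V_\mu\circ dB^\mu+\sigma^k_j\,\delta\sigma_j\,dt,\\
dR&=(\xi\cdot v-\operatorname{tr}W)\,dt,
\end{aligned}\tag{2}$$
*where $S$ is treated as a tensor with three indices. The initial values are $P_0=I$, $\xi_0=-\nabla\log h_0(x_0)$, $R_0=\delta\log h_0^\gamma(x_0)$, and zero for $S,v,W$. Then $P_t$ is positive definite for all $t$. With*
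$$\nu=-P^{-1}\Big(\xi+\sum_kS^kP^{-1}e_k\Big),\qquad \Theta=-\nu\cdot v-\operatorname{tr}(P^{-1}W),$$
*we have, for every $T$ and every $\Phi\in C_b^\infty$,*
$$\nabla\log h_T(x_T)=\mathbb E[\nu_T\,|\,x_T],\qquad \delta\log h^\gamma_T(x_T)=\mathbb E[R_T+\Theta_T\,|\,x_T],\tag{3}$$
$$\delta\,\mathbb E[\Phi(x^\gamma_T)]=\mathbb E\big[\nabla\Phi(x_T)\cdot v_T+\Phi(x_T)R_T\big].\tag{4}$$

To bound these expressions, let $J$ be the Jacobian, defined by $dJ=dA\,J$ and $J_0=I$, and put $J_{s,t}=J_tJ_s^{-1}$. A *free covector* is a path $y_t=J_t^{-T}y_0$. A family of random variables is *bounded in moments* if it is bounded in $L^p$ for every $p<\infty$. We use two conditions.

**(S) Stabilizability.** There are $\tau>0$ and random variables $\kappa_n\ge0$, $n\geq1$, bounded in moments, such that almost surely every free covector satisfies
$$|y_{n\tau}|^2\le\tfrac18\big(|y_{(n-1)\tau}|^2+|y_{(n+1)\tau}|^2\big)+\kappa_n\int_{I_n}|\sigma^Ty|^2dt,\qquad I_n=[(n-1)\tau,(n+1)\tau].$$

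**(N) Nondegeneracy.** The inverses of the matrices $\mathcal C_t=\int_{t-1}^tJ_{s,t}\sigma\sigma^TJ_{s,t}^T\,ds$, $t\ge1$, are bounded in moments.

Condition (S) says that each covector either grows in one direction of time or is seen by the noise. Condition (N) implies (S). It holds for uniformly elliptic noise, and under Hörmander's condition in the form recalled in Section 2.

**Theorem 2** (long times).

*(a) Under (S), the processes $P,S,\xi,v,W$ are bounded in moments on $[0,\infty)$, and $\mathbb E|R_t-R_s|^2\le C|t-s|$. The constants depend only on $M,d,\tau$, the bounds in Assumption 1, and the moment bounds of $\kappa_n$.*

*(b) Under (N), $\nu$ and $\Theta$ are also bounded in moments. Hence $\mathbb E|R_T+\Theta_T|^2\le C(1+T)$.*

For small noise, we impose the noiseless version of (S) on the drift at $\gamma=0$.

**(H) Hyperbolicity.** There is $\tau>0$ such that, along every orbit of $\dot x=F_t(x)$, every solution of $\dot y=-\nabla F^Ty$ satisfies $|y_t|^2\le\frac1{32}(|y_{t-\tau}|^2+|y_{t+\tau}|^2)$ for $t\ge\tau$.

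By Lemma 11, (H) holds for every time-periodic drift on $\mathbb T^M$ whose period map is Axiom A with strong transversality. Chaotic attractors and sinks are both allowed.

**Theorem 3** (vanishing noise). *Assume (H), and let the diffusion coefficient be $\varepsilon\sigma^\gamma$, where $\sigma\sigma^T\ge cI$ and $c>0$.*

*(a) The bounds of Theorem 2(a) hold uniformly in $\varepsilon\in[0,1]$. In particular, the integrand in (4) has second moment at most $C(1+T)\|\Phi\|_{C^1}^2$.*

*(b) Let $0<\varepsilon\le1$ and $T\ge1$. At time $T-1$, reset $P,S,\xi,W$ to zero, keep $x,v,R$, and continue (2). Then (3) still holds at time $T$, and*
$$\mathbb E|R_T+\Theta_T|^2\le C\,(T+\varepsilon^{-2}),$$
*with $C$ independent of $T$ and $\varepsilon$.*

These results improve on the divergence-kernel formula of [1] in four ways.

1. They are proved in continuous time, and the noise may be anisotropic or degenerate.
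2. There is no damping rate to choose, so the contraction rate need not be known.
3. The cost of a long time span and the cost of small noise add. In the example of Section 5.3 they multiply for the formula of [1], whatever bounded deterministic rate $\alpha_t\ge0$ is used.
4. For smooth observables the bound survives the limit $\varepsilon\to0$, even when the drift both expands and contracts.

The price is a larger state: $O(M^3)$ numbers, plus $O(M^2)$ per parameter. As in [1], the past of the path is never stored.

### 1.2. Literature review

Ni classifies linear response methods by what is differentiated: the path, the transfer operator (which produces a divergence), or the noise kernel [4]. The first suffers from expansion, the second from contraction, and the third from small noise.

Each pair of methods has been combined. Path-divergence formulas treat deterministic hyperbolic attractors [6, 7]. The path-kernel formula [3], like the earlier method of Fang and Giles [8], damps the tangent equation and compensates with a weight containing $\sigma^{-1}$. The divergence-kernel method gives the score [2] and the response of the density [1], for scalar $\sigma$ bounded below. The score formula is proved in the latest version of [2], while the continuous-time response formula is formal in [1] and in its sequel [5]. Combining all three methods is Ni's triad program [4], which [2] still lists as a goal. The idea that noise should be needed only where hyperbolicity fails is his, and (S) is one precise form of it.

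Our integration by parts uses Bismut's adapted shifts of the Brownian motion [9]. Malliavin weights for parameter derivatives and scores are known, also for hypoelliptic equations [10, 11]. They contain the inverse Malliavin matrix, so they deteriorate with the noise even if restarted on unit intervals. Cancelling only part of a tangent vector and carrying the rest forward is an idea of Hairer and Mattingly [12]. Hairer and Majda [13] proved the existence of linear response for a class of hypoelliptic systems.

The equation for $P$ is the Kalman–Bucy Riccati equation [14] along the linearized path, and its use as a Lyapunov function is classical. Filter stability was studied under time-varying stabilizability in [15] and for random coefficients in [16]. Without noise, the filter covariance collapses onto the unstable and neutral directions [17], which motivates our choice of damping. The new steps here are the closed system (2), which corrects exactly for this damping, and the moment estimates under (S).

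### 1.3. Structure of paper

Section 2 fixes the assumptions and recalls standard facts. Section 3 proves Theorem 1, and also proves the original expression of [1] for matrix noise. Section 4 proves Theorem 2 and treats stationary densities. Section 5 proves Theorem 3, verifies the hypotheses for hyperbolic systems, and gives lower bounds in an example.

## 2. Notations and assumptions

Vectors and covectors are columns, $e_k$ is the standard basis, and $\nabla V$ is the Jacobian matrix of $V$. Coefficients are evaluated at $(t,x_t)$. On the torus, $x_t$ is differentiated in a lift. The filtration $\mathcal F_t$ is generated by $x_0$ and $B$.

For random quantities, $Z=O(c)$ means $\|Z\|_{L^p}\le C_pc$ for all $p<\infty$. The constants do not depend on time indices, nor, in Section 5, on $\varepsilon$.

**Assumption 1.**

(a) $F$ and $\sigma$ are smooth in $(\gamma,t,x)$ for $|\gamma|\le1$ and $t\geq 0$. The quantities $\sigma$, $F_t^\gamma(0)$, and each derivative of $F$ and $\sigma$ of positive order in $(\gamma,x)$ are bounded.

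(b) $x_0^\gamma$ is independent of $B$. Its density $h_0^\gamma$ is positive and $C_b^\infty$ in $(\gamma,x)$, and $\gamma\mapsto h_0^\gamma$ is differentiable in $L^1$. The variables $x_0$, $\delta\log h_0^\gamma(x_0)$ and $\nabla^k\log h_0(x_0)$, $k\ge1$, have all moments.

We use the following facts on stochastic flows [18]. The flow consists of diffeomorphisms depending smoothly on $\gamma$, and the derivatives of the flow and of its inverse have all moments, uniformly in the starting point. Hence $h_t^\gamma$ is positive and smooth in $(\gamma,x)$. For $\Phi\in C_b^\infty$, the function $u_t(x)=\mathbb E[\Phi(x_T)\,|\,x_t=x]$ is $C_b^\infty$ in $x$ and solves the backward Kolmogorov equation. For intervals $I$ of bounded length,
$$J^*_I:=\sup_{s,t\in I}|J_tJ_s^{-1}|=O(1).$$

A free covector satisfies $\int_{t-1}^t|\sigma^Ty|^2ds=y_t^T\mathcal C_ty_t$. So (N) implies (S) with $\tau=1$ and $\kappa_n=|\mathcal C_n^{-1}|$. If $\sigma\sigma^T\ge cI$, then
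$$|y_t|^2\le\frac{(J_I^*)^2}{c\,|I|}\int_I|\sigma^Ty|^2ds\qquad(t\in I),\tag{5}$$
and (N) follows.

For degenerate noise we use a theorem of Kusuoka and Stroock [19]. Let the coefficients be independent of time. Suppose that finitely many fields $U_i$ among $V_j$, $[V_\mu,V_j]$, $[V_{\mu'},[V_\mu,V_j]],\dots$ (with $j\ge1$) satisfy $\sum_iU_iU_i^T\ge cI$ everywhere. Then each moment of $\mathcal C_1^{-1}$ is bounded by a polynomial in the starting point. By the Markov property, (N) then holds on $\mathbb T^M$, and on $\mathbb R^M$ whenever $x_t=O(1)$.

## 3. Derivation of the path-divergence-kernel formula

The term $-Pv\,dt$ removes part of the path perturbation. We show that each column of $P_t$ is the displacement of $x_t$ caused by a shift of the initial point and of the past noise. The removed part can then be integrated by parts without inverting $\sigma$ or $P$.

### 3.1. The Riccati equation and damped equations

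Let $d\Psi=d\Lambda\,\Psi$ with $\Psi_0=I$. Put $\Psi_{s,t}=\Psi_t\Psi_s^{-1}$, $Y=\Psi^{-T}$ and $X=PY$.

**Lemma 4** (Riccati equation). *The process $P$ exists for all time, is positive definite, and is $O(1)$. Moreover,*
$$dX=dA\,X+\sigma\sigma^TY\,dt,\qquad dY=-dA^TY+X\,dt,\tag{6}$$
$$d(Y^TPY)=Y^T(\sigma\sigma^T+P^2)Y\,dt.\tag{7}$$

*Proof.* The matrix $\bar P=J^{-1}PJ^{-T}$ solves the random ODE
$$\bar P'=J^{-1}\sigma\sigma^TJ^{-T}-\bar PJ^TJ\bar P,$$
which has a unique local solution, and this solution is symmetric. While it exists, (6) and (7) follow from the product rule, since $dY=-d\Lambda^TY$ and
$$dP=d\Lambda\,P+P\,d\Lambda^T+(\sigma\sigma^T+P^2)\,dt.$$
By (7), $P\ge\Psi\Psi^T>0$. The ODE bounds $\bar P$ from above, so there is no explosion.

We have $|P|\le\operatorname{tr}P$ and $\operatorname{tr}P^2\ge(\operatorname{tr}P)^2/M$. By Itô's formula, the drift of $f=(1+\operatorname{tr}P)^p$ is therefore at most
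$$C_pf-\tfrac pM(1+\operatorname{tr}P)^{p-1}(\operatorname{tr}P)^2\le C_p'-f.$$
Localization gives $\sup_t\mathbb Ef_t<\infty$. ∎

For a tensor $Z$ with $n\ge1$ indices, we call $dZ=d\Lambda\star Z+f_\mu\circ dB^\mu$ a *damped equation*. Its homogeneous part has propagator $\Psi_{s,t}^{\otimes n}$. Its Itô form is
$$dZ=(bZ-P\star Z+g_0)\,dt+(A_j\star Z+g_j)\,dB^j.$$
Here $b$ is a bounded operator, $g_j=f_j$, and $g_0=f_0+\frac12(A_j\star f_j+f_{j,j})$, where $f_{j,j}$ is the coefficient of $dB^j$ in $df_j$. We call $g=(g_\mu)$ the *source*.

Since $P\ge0$, we have $Z\cdot(P\star Z)\ge0$. So for $p\geq2$ the drift of $|Z|^p$ is at most $C_p(|Z|^p+|g|^p)$. Localization and Gronwall's lemma give
$$\sup_{t\in[s,s+1]}\|Z_t\|_{L^p}\le C_p\Big(\|Z_s\|_{L^p}+\sup_{t\in[s,s+1]}\|g_t\|_{L^p}\Big).\tag{8}$$
In particular, $\Psi_{s,t}=O(1)$ when $t-s\geq0$ is bounded.

### 3.2. Integration by parts

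Call $G=g(x_0,B)$ *smooth* if $z\mapsto g(z,\cdot)$ is a $C^\infty$ map into the Malliavin space $\mathbb D^\infty$, and if $G$ and all its mixed derivatives, evaluated at $z=x_0$, have all moments. For processes, we require the bounds to be locally uniform in time.

This class is stable under products, time integrals and Itô integrals. It is stable under inversion of a matrix whose inverse has all moments uniformly in $z$. It contains $x_t$ and the solutions of linear SDEs whose coefficients are $C_b^\infty$ functions of $x_t$. See [18] and [20, Sections 2.1–2.2].

By (6), $X$ and $Y$ are smooth. By (8), so is $\Psi=Y^{-T}$. Hence $P=X\Psi^T$ and $v_t=\Psi_t\int_0^tY^T\delta V_\mu\circ dB^\mu$ are smooth. So is $P^{-1}$, because $0<P^{-1}\le YY^T$.

Let $\mathbf D^j_s$ be the Malliavin derivative. For smooth $\mathcal F_t$-measurable $G$, define
$$\mathcal D_lG=\frac{\partial G}{\partial x_0^l}+\int_0^t(\sigma^TY_s)_{jl}\,\mathbf D^j_sG\,ds,\qquad D^k_tG=\sum_l\Psi_t^{kl}\,\mathcal D_lG.$$
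The value of $\mathcal D_lG$ does not change when $t$ is increased. Both operators obey the chain rule and preserve smoothness. For an adapted process $Z$, we write $D^kZ$ for the process $D^k_tZ_t$.

Suppose that $dZ=b_\mu\circ dB^\mu$, where the $b_\mu$ and the diffusion coefficients of the $b_j$ are smooth. The direction $\sigma^TY$ is adapted. Differentiating the Itô form and using the stochastic Fubini theorem therefore gives
$$d(\mathcal D_lZ)=\mathcal D_lb_\mu\circ dB^\mu+(\sigma^TY)_{jl}\,b_j\,dt.\tag{9}$$
Since $Y\Psi^T=I$, the product rule turns this into
$$d(D^kZ)=D^kb_\mu\circ dB^\mu+\sigma_j^k\,b_j\,dt+\sum_md\Lambda^{km}D^mZ.\tag{10}$$

**Lemma 5** (integration by parts). *We have $D^kx=P^k$, $D^kP=S^k$ and $D^kv=W^k$. The process $\xi$ is smooth. For every smooth $\mathcal F_t$-measurable scalar $G$ and vector $q$,*
$$\mathbb E\Big[\sum_kq^kD_t^kG\Big]=\mathbb E\Big[G\Big(\xi_t\cdot q-\sum_kD_t^kq^k\Big)\Big].\tag{11}$$

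*Proof.* By (10), the matrix $\tilde P$ with columns $D^kx$ solves the linear equation
$$d\tilde P=dA\,\tilde P+\tilde P\,d\Lambda^T+\sigma\sigma^Tdt,\qquad\tilde P_0=I.$$
So does $P$, and hence $\tilde P=P$. Thus $D^k[f(x)]=\nabla_{P^k}f$. Applying (10) to the equations for $P$ and $v$ now gives the equations for $S^k$ and $W^k$ in (2), with zero initial values.

Put $m_t=-\nabla\log h_0(x_0)+\int_0^tY^T\sigma\,dB$. Ordinary integration by parts in $x_0$, together with Malliavin duality for an adapted direction, gives $\mathbb E[\mathcal D_lG]=\mathbb E[Gm_t^l]$. Apply this to $G\Psi_t^{kl}$ and sum over $l$. We obtain
$$\mathbb E[D^k_tG]=\mathbb E\big[G\,(\Psi_tm_t-\zeta_t)^k\big],\qquad\zeta:=\sum_l(\mathcal D_l\Psi)e_l.\tag{12}$$

It remains to identify $\Psi m-\zeta$. First,
$$\Psi\circ dm=\sigma\,dB+\tfrac12A_j\sigma_j\,dt=\sigma_j\circ dB^j,$$
so $d(\Psi m)=d\Lambda\,\Psi m+\sigma_j\circ dB^j$. Second, (9) gives
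$$d(\mathcal D_l\Psi)=d\Lambda\,\mathcal D_l\Psi+\big(\mathcal D_lA_\mu\circ dB^\mu+(\sigma^TY)_{jl}A_j\,dt-\mathcal D_lP\,dt\big)\Psi.$$
Apply this to $e_l$, use $\Psi e_l=\sum_k\Psi^{kl}e_k$, and sum over $l$:
$$d\zeta=d\Lambda\,\zeta+\sum_k(d\Gamma^k-S^kdt)\,e_k,\qquad\zeta_0=0.$$
Hence $\Psi m-\zeta=\xi$. Applying (12) to $Gq^k$ and summing over $k$ proves (11). ∎

### 3.3. Proof of Theorem 1

Let $\tilde v$ be the undamped path perturbation, so that $d\tilde v=dA\,\tilde v+\delta V_\mu\circ dB^\mu$ and $\tilde v_0=0$. Differentiating the flow and the initial density gives
$$\delta\,\mathbb E[\Phi(x_T^\gamma)]=\mathbb E[\nabla\Phi(x_T)\cdot\tilde v_T+\Phi(x_T)R_0].$$
Subtracting the equation for $v$ yields $\tilde v_T=v_T+\int_0^TJ_{t,T}P_tv_t\,dt$. Put $r=\xi\cdot v-\operatorname{tr}W$. The Markov property and (11), with $G=u_t(x_t)$ and $q=v_t$, give
$$\mathbb E[\nabla\Phi(x_T)\cdot J_{t,T}P_tv_t]=\mathbb E[\nabla u_t(x_t)\cdot P_tv_t]=\mathbb E[u_t(x_t)\,r_t]=\mathbb E[\Phi(x_T)\,r_t].$$
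Integrating in $t$ proves (4).

Next, let $z$ be a smooth $\mathcal F_T$-measurable vector, and let $D_Tz$ be the matrix with columns $D^k_Tz$. Use (11) with $G=\Phi(x_T)$ and $q=P_T^{-1}z$. Since $D^k(P^{-1})=-P^{-1}S^kP^{-1}$ is symmetric,
$$\mathbb E[\nabla\Phi(x_T)\cdot z]=\mathbb E\big[\Phi(x_T)\big(-\nu_T\cdot z-\operatorname{tr}(P_T^{-1}D_Tz)\big)\big].$$
Constant vectors $z$ give the score formula. Taking $z=v_T$ and using (4) gives
$$\int\Phi\,\delta h^\gamma_T\,dx=\mathbb E[\Phi(x_T)(R_T+\Theta_T)]$$
for all compactly supported smooth $\Phi$. This proves (3). ∎

### 3.4. The divergence-kernel formula for matrix noise

The expression in [1] also extends to matrix noise. It needs only one scalar integral per parameter.

**Proposition 6.** *Let $\nu$ be progressively measurable, with $\mathbb E\int_0^T|\nu|^2dt<\infty$ and $\mathbb E[\nu_t|x_t]=\nabla\log h_t(x_t)$. For a vector field $U$, put $\ell_t(U)=-\operatorname{div}U(x_t)-U(x_t)\cdot\nu_t$. Then*
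$$\delta\log h^\gamma_T(x_T)=\mathbb E\Big[R_0+\int_0^T\ell_t(\delta F-\nabla\sigma_j\,\delta\sigma_j)\,dt+\int_0^T\ell_t(\delta\sigma_j)\,dB^j\,\Big|\,x_T\Big].$$

*Proof.* Let $\mathcal L^\gamma$ be the generator. Itô's formula for $u_t(x_t^\gamma)$ gives
$$\mathbb E\Phi(x_T^\gamma)=\int u_0h_0^\gamma\,dx+\int_0^T\mathbb E[(\mathcal L^\gamma-\mathcal L)u_t(x_t^\gamma)]\,dt.$$
Therefore
$$\delta\,\mathbb E\Phi(x^\gamma_T)=\mathbb E[u_0(x_0)R_0]+\int_0^T\mathbb E[\delta\mathcal L\,u_t(x_t)]\,dt.\tag{13}$$
Here
$$\delta\mathcal L\,u=(\delta F-\nabla\sigma_j\delta\sigma_j)\cdot\nabla u+\delta\sigma_j\cdot\nabla(\sigma_j\cdot\nabla u).$$
For $U,f\in C_b^1$, the hypothesis gives $\mathbb E[U\cdot\nabla f(x_t)]=\mathbb E[f(x_t)\ell_t(U)]$. So the integrand in (13) equals
$$\mathbb E[u_t\,\ell_t(\delta F-\nabla\sigma_j\delta\sigma_j)]+\mathbb E[(\sigma_j\cdot\nabla u_t)\,\ell_t(\delta\sigma_j)].$$
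Use the Markov property for the first term. For the second, use $\Phi(x_T)=u_0(x_0)+\int_0^T\sigma_j\cdot\nabla u_t\,dB^j$ and the Itô isometry. ∎

For scalar $\sigma$, these integrands are exactly those of [1]. Theorem 1 supplies an admissible $\nu$ for noise of any rank.

## 4. Bounds over long time spans

### 4.1. Decay of the damped propagator

A *damped covector* is a path $\eta_t=Y_t\eta_0$. It satisfies $\eta_s=\Psi_{s,t}^T\eta_t$. By (7), its energy is nondecreasing:
$$\frac d{dt}\,\eta^TP\eta=|\sigma^T\eta|^2+|P\eta|^2.\tag{14}$$
Also $d(J^T\eta)=J^TP\eta\,dt$. So if a free covector $y$ agrees with $\eta$ at one point of an interval $I$, then
$$\sup_I|\eta-y|^2\le|I|\,(J_I^*)^2\int_I|P\eta|^2dt.\tag{15}$$
Both statements are pathwise and hold for all $\eta_0$ at once.

**Lemma 7** (decay). *Under (S), for every $k\ge1$ we have $\Psi_{s,t}=O((1+t-s)^{-k/2})$ for $0\le s\le t$.*

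*Proof.* Fix $N\ge2$ and a damped covector. Put $a_n=|\eta_{n\tau}|^2$ and $E_n=(\eta^TP\eta)_{n\tau}$. Then $E_0=a_0$, the sequence $E_n$ is nondecreasing, and $E_n\le|P_{n\tau}|\,a_n$.

Apply (S) to the free covector with $y_{n\tau}=\eta_{n\tau}$. By (14) and (15),
$$a_n\le\tfrac14(a_{n-1}+a_{n+1})+K_n(E_{n+1}-E_{n-1}),\qquad K_n=C(1+\kappa_n)(J^*_{I_n})^2=O(1).\tag{16}$$
With $K_0=0$, set
$$K=1+\max_{0\le n\le N}\frac{K_n+|P_{n\tau}|}{(1+N-n)^{1/4}}.$$
For $p>4$, bound the $p$-th power of the maximum by the sum of the $p$-th powers. This shows that $K=O(1)$, uniformly in $N$.

The next estimate is pathwise. Define
$$L=\big(24(k+1)K^2\big)^2,\quad l_n=L+N-n,\quad\omega_n=l_n^{k+1/4},\quad\mathcal A=\sum_{n=0}^Nl_n^k\,a_n.$$
Then $K_n\le Kl_n^{1/4}$ and $E_n\le Kl_n^{1/4}a_n$. Consecutive values of $l_n^k$, and of $\omega_n$, differ by a factor of at most $3/2$.

Multiply (16) by $l_n^k$, sum over $0<n<N$, and add the two end terms. With $E_{-1}=0$, so that $a_0=E_0-E_{-1}$, we get
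$$\mathcal A\le L^ka_N+\tfrac34\mathcal A+3K\sum_{n=0}^N\omega_n(E_n-E_{n-1}).$$
Summation by parts, with $\omega_n-\omega_{n+1}\le(k+1)\,l_n^{k-3/4}$, bounds the last term:
$$3K\Big(\omega_NE_N+\sum_{n<N}(\omega_n-\omega_{n+1})E_n\Big)\le3K^2L^{k+1/2}a_N+3(k+1)K^2L^{-1/2}\mathcal A.$$
By the choice of $L$, the right side is at most $L^{k+1}a_N+\mathcal A/8$. Hence $\mathcal A\le16L^{k+1}a_N$.

Since $\eta_{N\tau}$ is arbitrary,
$$|\Psi_{n\tau,N\tau}|^2\le16L^{k+1}(1+N-n)^{-k},$$
and $L=O(1)$. For general $s\le t$, split off two end intervals of length at most $\tau$, and use (8) and Hölder's inequality. ∎

### 4.2. Proof of Theorem 2

*Step 1: damped equations.* Suppose that $Z$ solves a damped equation with $Z_0=O(1)$ and source $g=O(1)$. Put $t_i=\min(i,t)$. Let $Z^{(i)}$ be the value at $t_{i+1}$ of the solution started from zero at $t_i$. By (8), $Z^{(i)}=O(1)$. By linearity,
$$Z_t=\Psi_{0,t}^{\otimes n}Z_0+\sum_{0\le i<t}\Psi_{t_{i+1},t}^{\otimes n}Z^{(i)}.$$
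Hölder's inequality and Lemma 7 with $k=4$ give $Z_t=O(1)$.

*Step 2: the system is triangular.* If $Z$ solves a damped equation with smooth data, then (10) shows that $DZ$, which has one more index, solves the damped equation
$$d(D^kZ)=(d\Lambda\star DZ)^k+(d\Gamma^k-S^kdt)\star Z+D^kf_\mu\circ dB^\mu+\sigma_j^kf_j\,dt.$$
Consider the ordered list
$$P,\ S,\ v,\ W,\ \xi,\ DS,\ DW,\ D\xi.$$
By (2) and the last equation, each entry after $P$ solves a damped equation in which $f_\mu$ is a polynomial in earlier entries. The coefficients of these polynomials are bounded together with all their $x$-derivatives. The diffusion coefficients of an entry are such polynomials in that entry and its predecessors. Hence the Itô source $g$ of each entry is also a polynomial in earlier entries, with bounded coefficients.

The nonzero initial values are $P_0$, $\xi_0$ and $(D\xi)_0=-\nabla^2\log h_0(x_0)$. By Lemma 4, Step 1 and induction, the whole list is $O(1)$. In particular, $r$ and $Dr$ are $O(1)$.

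*Step 3: decorrelation.* For $s\le t$, the definition of $D_t$ gives $D_tr_s=\Psi_{s,t}(Dr)_s$. Apply (11) with $G=r_s$ and $q=v_t$:
$$|\mathbb E[r_sr_t]|=\big|\mathbb E[v_t\cdot\Psi_{s,t}(Dr)_s]\big|\le C(1+t-s)^{-2}.$$
Since $dR=r\,dt$, integrating twice gives $\mathbb E|R_t-R_s|^2\le C(t-s)$. This proves (a). No mixing property of $x_t$ was used.

*Step 4: the inverse of $P$.* Let $t\geq1$ and $I=[t-1,t]$. For a damped covector $\eta$, let $y$ be the free covector with $y_t=\eta_t$. By (14) and (15),
$$|\eta_t|^2\le|\mathcal C_t^{-1}|\int_I|\sigma^Ty|^2ds\le C\,|\mathcal C_t^{-1}|\,(J^*_I)^2\,\eta_t^TP_t\eta_t.$$
Thus
$$|P_t^{-1}|\le C\,|\mathcal C_t^{-1}|\,(J_I^*)^2.\tag{17}$$
For $t\le1$, use $P^{-1}\le YY^T$. Under (N) we conclude that $P^{-1}=O(1)$, which proves (b). ∎

### 4.3. Stationary densities

For stationary averages it is enough to accumulate $R$ over a final window.

**Corollary 8.** *On $\mathbb T^M$, let the coefficients be independent of time, with $\sigma\sigma^T>0$. Let $h^\gamma$ be the stationary density and let $\Phi$ be smooth. For $0\le w\le T$, put*
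$$\Xi=\nabla\Phi(x_T)\cdot v_T+\Phi(x_T)(R_T-R_{T-w}).$$
*Then $\mathbb E\,\Xi^2\le C(1+w)\|\Phi\|^2_{C^1}$, with $C$ as in Theorem 2(a). There are $C',\lambda>0$, independent of $T$ and $w$, such that*
$$\Big|\mathbb E\,\Xi-\delta\int\Phi h^\gamma dx\Big|\le C'e^{-\lambda w}.$$

*Proof.* The first bound follows from Theorem 2(a). Let $Q_s$ be the semigroup and $\Phi_{avg}=\int\Phi h$. Doeblin's theorem and parabolic regularity give
$$\|Q_s\Phi-\Phi_{avg}\|_{C^2}+\|h_s-h\|_{L^1}\le C'e^{-2\lambda s}.$$
The function $f=\int_0^\infty(Q_s\Phi-\Phi_{avg})\,ds$ solves $\mathcal Lf=\Phi_{avg}-\Phi$. Hence
$$\int\Phi h^\gamma-\Phi_{avg}=\int h^\gamma(\mathcal L^\gamma-\mathcal L)f.$$
This shows first that $h^\gamma\to h$ weakly, and then that
$$\delta\int\Phi h^\gamma=\int_0^\infty\!\!\int h\,\delta\mathcal L\,Q_s\Phi\,dx\,ds.$$
Compare this with (13), where $u_t=Q_{T-t}\Phi$ and $\mathbb ER_0=0$. The difference is at most $C'(1+T)e^{-2\lambda T}$.

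By (4), it remains to bound $\mathbb E[\Phi(x_T)R_{T-w}]$. Taking $G=1$ and $q=v_t$ in (11) shows that $\mathbb Er_t=0$. So this term equals
$$\mathbb E[(u_0(x_0)-\Phi_{avg})R_0]+\int_0^{T-w}\mathbb E[(u_t(x_t)-\Phi_{avg})\,r_t]\,dt,$$
whose absolute value is at most $C'e^{-2\lambda w}$. ∎

## 5. Vanishing noise and examples

### 5.1. Proof of Theorem 3

**Lemma 9** (adding small noise). *Let a family of SDEs indexed by $\varepsilon\in[0,1]$ satisfy Assumption 1 uniformly, with $\sigma\sigma^T\ge c\varepsilon^2I$. Suppose that the coefficients differ from those at $\varepsilon=0$ by at most $C\varepsilon$ in the $C^2$ norm. Suppose also that the system at $\varepsilon=0$, started from any point at any time $(n-1)\tau$, satisfies the inequality in (S) on $I_n$, with $1/32$ in place of $1/8$ and with a random constant $\bar\kappa$ that is bounded in moments uniformly in these data. Then (S) holds uniformly in $\varepsilon$.*

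*Proof.* Start the system with $\varepsilon=0$ from $x_{(n-1)\tau}$, using the same Brownian motion, and mark its quantities by bars. On $I_n$, the two paths, their Jacobians from time $(n-1)\tau$, and the inverses of these Jacobians differ by $O(\varepsilon)$ in supremum norm. This follows from the Burkholder–Davis–Gundy and Gronwall inequalities. So there is $U=O(1)$ such that free covectors with $\bar y_{n\tau}=y_{n\tau}$ satisfy
$$\sup_{I_n}\big(|y-\bar y|+|\sigma^Ty-\bar\sigma^T\bar y|\big)\le\varepsilon U|y_{n\tau}|.$$
Put $U'=U^2(1+4\tau\bar\kappa)=O(1)$. The inequality for $\bar y$ gives
$$|y_{n\tau}|^2\le\tfrac1{16}\big(|y_{(n-1)\tau}|^2+|y_{(n+1)\tau}|^2\big)+2\bar\kappa\int_{I_n}|\sigma^Ty|^2dt+\varepsilon^2U'|y_{n\tau}|^2.$$
On the event $\varepsilon^2U'\le\frac12$, we absorb the last term and obtain the inequality in (S) with constant $4\bar\kappa$.

On the complementary event, $\varepsilon>0$ and $\varepsilon^{-2}<2U'$. There (5) gives the inequality in (S) with constant
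$$\frac{(J^*_{I_n})^2}{2\tau c\,\varepsilon^2}\le\frac{(J^*_{I_n})^2\,U'}{\tau c}.$$
Both constants are $O(1)$ uniformly in $\varepsilon$. ∎

*Proof of Theorem 3.* Part (a) follows from Lemma 9, with $\bar\kappa=0$, and Theorem 2(a).

For (b), we first check that the reset preserves the formulas. On $[T-1,T]$, repeat Sections 3.1–3.2 conditionally on $\mathcal F_{T-1}$. Start from $\Psi=Y=I$ and $P=X=0$, omit the derivative in the initial point from $\mathcal D_l$, and omit the initial score from $m$. Now $P$ is positive semidefinite, and $Dx,DP,Dv,\xi$ start from zero, as the reset prescribes. So Lemma 5 holds on this interval.

The proof of (17) uses only $[T-1,T]$ and $P_{T-1}\ge0$. Together with (5), it gives $P_T^{-1}=O(\varepsilon^{-2})$, uniformly in $x_{T-1}$. Section 3.3 uses only the equation for $v$, Lemma 5 at each single time, and the smoothness of $P_T^{-1}$. Hence (3) and (4) hold at time $T$.

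We now estimate the processes on $[T-1,T]$. The fields $V_j$, $\delta V_j$ and their derivatives are of order $\varepsilon$. The drift of $(\varepsilon^2+\operatorname{tr}P)^p$ is at most a constant times this quantity, so $P=O(\varepsilon^2)$. By (a) and (8), $v=O(1)$.

Inspect the sources in (2), recalling that the diffusion coefficients of $P$ are linear in $P$. Applying (8) successively gives
$$S=O(\varepsilon^4),\qquad W=O(\varepsilon^2),\qquad\xi=O(\varepsilon).$$
Therefore $\nu_T$ and $\Theta_T$ are $O(\varepsilon^{-1})$, and $R_T-R_{T-1}=O(\varepsilon)$. Finally, $\mathbb E|R_{T-1}|^2\le CT$ by (a). ∎

### 5.2. Hyperbolic drifts on the torus

**Definition 10.** A time-periodic drift on $\mathbb T^M$ is *transversal* if, at each $(t,x)$, the tangent space is spanned by vectors that tend to zero under the linearized flow in forward or in backward time. An autonomous drift is *transversal as a flow* if these vectors span together with $F(x)$.

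By the stable manifold theorem, Axiom A with strong transversality implies these properties, for period maps and for flows respectively. The next lemma uses a classical compactness argument; compare Mañé [21].

**Lemma 11.** *If $F$ is transversal, there is $\tau\ge1$ such that every solution of $\dot y=-\nabla F^Ty$, along every orbit, satisfies*
$$|y_t|\le\tfrac18\max(|y_{t-b}|,|y_{t+b'}|)\qquad\text{for all }b,b'\ge\tau.$$
*In particular, (H) holds. If $F$ is transversal as a flow, the same inequality holds for the solutions with $y\cdot F=0$.*

*Proof.* The pairing of $y$ with a solution of the linearized equation is constant. So a solution bounded on $\mathbb R$ annihilates every vector that decays in either direction of time. In both cases, therefore, no nonzero admissible solution is bounded.

The admissible covectors form an invariant set, and those of unit length form a compact set. Hence there is $L$ such that $\max_{|s|\le L}|y_{t+s}|\ge2|y_t|$ for all admissible solutions and all $t$.

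Let $\beta(\rho)$ be the maximum of $|y|$ on $[t-b+\rho,\,t+b'-\rho]$. Then $\beta(\rho+L)\le\beta(\rho)/2$. In particular, $\beta(0)$ is attained within distance $L$ of an endpoint. For $b,b'\ge nL$ we get
$$|y_t|\le2^{-n}\beta(0)\le2^{-n}e^{L\|\nabla F\|_\infty}\max(|y_{t-b}|,|y_{t+b'}|).$$
Take $\tau=nL$ with $n$ large. ∎

An autonomous chaotic flow has a neutral direction and fails (H). For stationary densities, this can be repaired by running the system on a random clock.

**Proposition 12** (autonomous flows). *On $\mathbb T^M$, let $F,\sigma$ be independent of time, with $F$ transversal as a flow and $\sigma\sigma^T>0$. Let $\theta$ be an independent Brownian motion on the circle with uniform initial law, and put $\chi(\theta)=2+\sin\theta$. Then the system $(x,\theta)$ with*
$$dx=\chi(\theta)F^\gamma(x)\,dt+\varepsilon\sqrt{\chi(\theta)}\,\sigma^\gamma(x)\,dB$$
*satisfies (S) uniformly in $\varepsilon\in[0,1]$. For $\varepsilon>0$, the $x$-marginal of its stationary law is the stationary law of $dx=F^\gamma dt+\varepsilon\sigma^\gamma dB$. Thus Corollary 8 applies to the latter law with a second-moment bound independent of $\varepsilon$.*

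*Proof.* The generator is $\chi\mathcal L^\gamma+\frac12\partial_\theta^2$. So the product of $h^\gamma$ and the uniform density is stationary.

By Lemma 9, it remains to consider $\varepsilon=0$. A free covector $(y,\rho)$ then satisfies
$$\dot y=-\chi\nabla F^Ty,\qquad\dot\rho=-\chi'(\theta)\,q,$$
where $q=F\cdot y$ is constant. The noise sees the component $\rho$.

The pair $(q,\rho)$ is a free covector of the diffusion $(\int\chi\,dt,\ \theta)$ on $\mathbb T^2$. This diffusion satisfies the uniform Hörmander condition, because $\chi'^2+\chi''^2=1$. By the Kusuoka–Stroock theorem,
$$q^2+\rho_t^2\le\kappa\int_{t-1}^t\rho^2ds,\qquad\kappa=O(1).$$

Take $\tau$ from Lemma 11. During a time $\tau$, the flow of $F$ advances by an amount in $[\tau,3\tau]$. For $|y_t|=1$, the quantity $|y_t|^2-\frac1{32}(|y_{t-\tau}|^2+|y_{t+\tau}|^2)$ is a continuous function of $x_t$, $y_t$ and these two amounts, which range over a compact set. It is at most $-1$ where $q=0$. So it is at most $Cq^2$ everywhere.

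By homogeneity, and adding the two inequalities, we obtain the hypothesis of Lemma 9 with $\bar\kappa=(C+1)\kappa$. ∎

### 5.3. Lower bounds in a 1-dimensional example

Consider
$$dx=(\gamma-x)\,dt+\varepsilon\,dB,\qquad x_0\sim N(0,1).$$
Here $y_t=e^ty_0$, so (H) holds and Theorem 3 applies.

**Proposition 13.** *Let $0<\varepsilon\le1$ and $T\ge\max(1,2\log(1/\varepsilon))$.*

*(a) Every weight whose conditional expectation given $x_T$ is $\delta\log h_T^\gamma(x_T)$ has second moment at least $1/(6\varepsilon^2)$.*

*(b) For every bounded deterministic rate $\alpha_t\ge0$, the weight of [1] has second moment at least $T/(16\varepsilon^2)$.*

*Proof.* The variable $x_T^\gamma$ is Gaussian, with mean $\gamma(1-e^{-T})$ and a variance that is independent of $\gamma$ and at most $2\varepsilon^2$. So
$$\mathbb E|\delta\log h^\gamma_T(x_T)|^2\ge\frac{(1-e^{-1})^2}{2\varepsilon^2},$$
and Jensen's inequality gives (a).

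The weight of [1] is $\mathcal T=-\int_0^T\nu\,dt$, where $d\nu=(1-\alpha)\nu\,dt-\varepsilon^{-1}\alpha\,dB$ and $\nu_0=-x_0$. With $\psi_{s,t}=\exp\int_s^t(1-\alpha)$, we have
$$\mathcal T=c_0x_0+\varepsilon^{-1}\int_0^Tc(s)\,dB_s,\qquad c_0=\int_0^T\psi_{0,t}\,dt,\quad c(s)=\alpha_s\int_s^T\psi_{s,t}\,dt.$$
Since $\alpha\ge0$,
$$\int_0^t\alpha_s\psi_{s,t}\,ds\ge\int_0^t\alpha_se^{-\int_s^t\alpha}\,ds=1-e^{-t}\psi_{0,t}.$$
Integrating over $t\in[T/2,T]$ gives $\int_0^Tc\,ds\ge T/2-e^{-T/2}c_0$.

So either $c_0\ge Te^{T/2}/4$, or $\int_0^Tc\,ds\ge T/4$ and hence $\int_0^Tc^2ds\ge T/16$. In both cases,
$$\mathbb E\mathcal T^2=c_0^2+\varepsilon^{-2}\int_0^Tc^2ds\ge\frac T{16\varepsilon^2}.\qquad∎$$

In this range of $T$, the weight of Theorem 3(b) therefore improves on that of [1] by a factor of order at least $\min(T,\varepsilon^{-2})$. If also $T\le\varepsilon^{-2}$, it is optimal among all weights up to a constant.

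### 5.4. Discussions

By (6), the matrix $P^{-1}\Psi=X^{-T}$ solves $dZ=-(dA^T+\alpha\,dt)Z$ with $\alpha=P^{-1}\sigma\sigma^T$. This is the homogeneous part of the covector equation of [1], with a matrix rate. Our rate depends on the past of the path, so it is not backward adapted, as [1] requires. The tensor $S$ supplies the correction for this dependence.

Three matters are not treated here. Assumption 1 requires bounded derivatives, so polynomial drifts such as Lorenz 96 need a cutoff. We do not estimate the error of a time discretization of (2). Finally, the bias constants $C'$ and $\lambda$ in Corollary 8 depend on the mixing of the system, and we do not claim that they are uniform in $\varepsilon$.
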